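# Alternate Training of Nonsmooth Networks Converges Exactly for Exchangeable Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternate training updates one block of parameters at a time, for instance the shared and the task-specific weights of a multi-task network. On smooth losses it inherits the convergence of the stochastic gradient method. We determine when it does so on nonsmooth tame losses, such as those of ReLU networks. For a fair schedule of blocks and arbitrarily small gradient noise, the guarantee holds if and only if the schedule is asymptotically exchangeable: patterns of blocks that are rearrangements of one another must occur equally often. Cyclic, random-permutation and epoch-wise schedules violate this condition, and each fails on a strongly convex loss from every starting point. With harmonic learning rates, the digits of a normal number give a deterministic schedule that always works. Training through the epochs can be repaired by evaluating gradients at randomly displaced points, provided that the displacement is large compared with the learning rate.

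## 1. Introduction

A hard-parameter sharing Multi-Task Neural Network (MTNN) consists of a trunk, common to all tasks, and one head per task. Bellavia, Della Santa and Papini [1] proposed to train the trunk and the heads in turn, switching after every step (SAT-SG) or after whole epochs (ATE-SG). This saves memory and computation. They proved that the convergence properties of the Stochastic Gradient (SG) method are retained when the gradient is Lipschitz continuous. The networks in their experiments, however, have ReLU units in both the trunk and the heads, so this assumption does not hold.

For SG itself, the gap was closed by Davis, Drusvyatskiy, Kakade and Lee [2]: on tame losses, bounded runs almost surely have only Clarke critical cluster points. Results for block methods are of two kinds.

*i)* If the block is drawn independently at every step, the update is a stochastic subgradient step up to scaling, and [2] applies. See [3] for rates in the weakly convex case.

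*ii)* Other orders have been analyzed when the coupling between blocks is smooth [1, 4, 5]. In the tame setting, Josz and Lai [6] treat reshuffled *data* without smoothness, but assume a $C^1$ objective for permuted *coordinates*.

One might expect the order of the blocks to become irrelevant as the learning rate vanishes. The classical stalling of exact coordinate minimization at a kink does not decide the matter. It also occurs with independent sampling, for which subgradient steps do converge.

### 1.1. Contribution

- We characterize the schedules that retain the guarantee of [2] (Theorem 3.9). A fair schedule does so **if and only if it is asymptotically exchangeable**. To our knowledge, both directions are new.
- SAT-SG and ATE-SG, with any phase lengths, do not retain it. Neither do random permutations, random choices made once per epoch, or ergodic Markov schedules with memory. Failure occurs on a strongly convex loss and survives arbitrary gradient errors of any prescribed size (Theorem 3.8).
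- Randomized smoothing restores convergence for every fair schedule, including ATE-SG with reshuffled mini-batches. A smoothing radius of the order of the learning rate does not suffice (Theorem 3.11).
- On an explicit convex two-task loss with four parameters, ATE-SG drives the loss of one task to $+\infty$, even with adaptively chosen phase lengths (Proposition 4.1).

Several ideas come from elsewhere. The failure is a ratchet effect, as in Parrondo's paradox [7]. The characterization is analogous to those of normal sequences by finite automata [8] and of the sequences that can drive Markov chain simulations [9]. Persistent oscillations at the scale of the learning rate were used in [10, 11] to attract SG to nonminimizing *critical* points; here they destroy criticality itself. Quasi-convex decompositions were applied to subgradient sequences in [12].

Section 2 fixes the setting. Section 3 contains the characterization and the smoothed method, Section 4 the explicit example, and Section 5 the conclusions.

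## 2. Nonsmooth Losses and Block Schedules

The coordinates of $w\in\mathbb R^d$ are divided into $m\ge2$ blocks, and $P_b$ is the projection onto block $b$. In [1], $m=2$. For a probability vector $\pi$ we put $P_\pi=\sum_b\pi_bP_b$ and $\pi_{\min}=\min_b\pi_b$.

**Definition 2.1 (Tame loss).** A *tame loss* is the average $\ell$ of finitely many batch losses $\ell(\mathcal B;\cdot)$, all locally Lipschitz and definable in one o-minimal expansion of the real field. We denote by $\Omega$ the open definable set where they are all $C^1$; its complement is null. An *oracle* is a locally bounded Borel map $g(\mathcal B;\cdot)$ equal to $\nabla\ell(\mathcal B;\cdot)$ almost everywhere. A point is *critical* if the Clarke subdifferential of $\ell$ there contains $0$.

This covers networks built from ReLU, max-pooling, softmax and cross-entropy, with back-propagation as the oracle [2, 13]. If $\bar w$ is not critical, upper semicontinuity of the subdifferential gives a ball $U$ centered at $\bar w$ and $\gamma>0$ such that

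$$\|v\|\ge\gamma\quad\text{for all }v\in\overline{\operatorname{conv}}\,\nabla\ell(U\cap\Omega).\tag{1}$$

We will use three known facts.

**Theorem 2.1.**

*(a)* [14, Corollary 9] *A locally Lipschitz definable function has finitely many critical values.*

*(b)* [15] *There is $\kappa=\kappa(d)$ such that every bounded definable subset of $\mathbb R^d$ splits into finitely many definable sets, within each of which any two points $x,x'$ are joined by an arc of length at most $\kappa\|x-x'\|$.*

*(c) For a uniformly bounded definable family of maps $\mathbb R^d\to\mathbb R^k$, there is $V$ such that, for every probability measure $\mu$ and $\theta\in(0,1/2)$, the family contains an $L^1(\mu)$ $\theta$-net with at most $\theta^{-V}$ elements.*

Part (c) combines the finite VC dimension of definable families [16, Chapter 5] with [17, Theorem 2.6.7], applied to each coordinate.

### 2.1. Learning Rates and Schedules

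Throughout, the learning rates satisfy

$$1>\eta_0\ge\eta_1\ge\cdots>0,\qquad\sum_i\eta_i=\infty,\qquad\sum_i\eta_i^2<\infty,\qquad\eta_{i+1}/\eta_i\to1.\tag{2}$$

**Notation 2.1.** For $T>0$, let $n(T)$ be the largest $k\ge n$ with $\sum_{n\le i<k}\eta_i\le T$. For a bounded sequence $(a_i)$, put

$$\langle a\rangle_{n,T}=\frac1T\sum_{n\le i<n(T)}\eta_ia_i.$$

The sequence is *negligible* if $\langle a\rangle_{n,T}\to0$ as $n\to\infty$, for every $T>0$.

By summation by parts, $(a_{i+1}-a_i)$ is always negligible, so indices can be shifted inside these averages. By (2), bounded martingale differences are almost surely negligible.

**Definition 2.2 (Fair and exchangeable schedules).** A *schedule* is a sequence $(s_i)$ in $\{1,\dots,m\}$. Write $S_i^L=(s_i,\dots,s_{i+L-1})$. The schedule is:

1. *fair* if there are $L$ and $c>0$ such that $\phi_i=\mathbf 1\{S_i^L\text{ contains every block}\}$ satisfies $\liminf_n\langle\phi\rangle_{n,T}\ge c$ for all $T>0$;
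2. *(asymptotically) exchangeable* if $\mathbf 1\{S_i^L=\omega\}-\mathbf 1\{S_i^L=\omega'\}$ is negligible for every $L$ and all words $\omega,\omega'$ of length $L$ that are rearrangements of one another.

Schedules are treated as deterministic. Random schedules independent of the remaining randomness are covered by conditioning.

## 3. Alternate Training

We study the iteration

$$w_{i+1}=w_i-\eta_iP_{s_i}\big(g(\mathcal B_i;w_i)+\sigma\xi_i\big),\tag{3}$$

where $\sigma\ge0$, the batches $\mathcal B_i$ are uniform, the $\xi_i$ are uniform on $[-1,1]^d$, and all are independent. For $\sigma=0$ and a periodic two-phase schedule, this is SAT-SG or ATE-SG. A constant ratio between the learning rates of the two phases can be removed by rescaling the blocks.

We say that a method *converges on $\ell$* if, from every starting point and almost surely on the event $\{\sup_i\|w_i\|<\infty\}$, the values $\ell(w_i)$ converge and every cluster point of $(w_i)$ is critical.

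### 3.1. Exchangeable Schedules

The first lemma is a form of the standard Lyapunov argument (see [2]).

**Lemma 3.1 (Convergence criterion).** *Let $\ell$ be tame and let $(w_i)$ be bounded, with $\|w_{i+1}-w_i\|=O(\eta_i)$. Suppose that, whenever $w_{n_k}\to\bar w$ and $\bar w$ is not critical,*

$$\limsup_k\ell(w_{n_k(T)})<\ell(\bar w)\quad\text{for all small }T>0.\tag{4}$$

*Then $\ell(w_i)$ converges and all cluster points are critical.*

*Proof.* If $\ell(w_i)$ does not converge, choose $a<a'$ strictly between its lower and upper limits, with $a$ not a critical value. There are infinitely many disjoint intervals $[n_k,n_k']$ such that $\ell(w_{n_k})\le a<\ell(w_i)$ for $n_k<i\le n_k'$, and $\ell(w_{n_k'})\ge a'$. The sums of the learning rates over these intervals are bounded away from zero. Along a subsequence, $w_{n_k}\to\bar w$ with $\ell(\bar w)=a$, and this contradicts (4). Hence $\ell(w_i)$ converges, and then (4) excludes noncritical cluster points. ∎

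A single step may increase a nonsmooth loss, so we consider stretches of $N$ steps. Given $\eta>0$ and a probability vector $\pi$, define the *discrepancy* of $x_0,\dots,x_N\in\Omega$ by

$$\mathcal D=\frac1{N\eta}\max_{j\le N}\Big\|x_j-x_0+\eta P_\pi\sum_{l<j}\nabla\ell(x_l)\Big\|.$$

The next estimate is uniform in $\eta$.

**Lemma 3.2 (Descent at every scale).** *Let $U,\gamma$ satisfy (1), and let $G,\varepsilon>0$. There are $N_0$ and $C_\varepsilon$ such that, for all $N\ge N_0$, all $\eta,\pi$, and all $x_0,\dots,x_N\in U\cap\Omega$ with $\|x_{j+1}-x_j\|\le G\eta$,*

$$\ell(x_N)-\ell(x_0)\le N\eta\,\big(\varepsilon-\gamma^2\pi_{\min}+C_\varepsilon\mathcal D\big).\tag{5}$$

*Proof.* Choose $\theta>0$ with $(\kappa+1)\theta G<\varepsilon$. Partition $U\cap\Omega$ according to the cell of a fine grid that contains $\nabla\ell$, and refine by Theorem 2.1(b). We obtain finitely many sets $X_a$ and vectors $g_a$ with $\|\nabla\ell-g_a\|\le\theta$ on $X_a$. Integration along arcs gives

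$$|\ell(x')-\ell(x)-g_a^T(x'-x)|\le\kappa\theta\|x'-x\|\qquad(x,x'\in X_a).\tag{6}$$

If the lemma is false, there is a sequence of counterexamples with $N\to\infty$ and $C_\varepsilon\to\infty$. Since the left side of (5) is $O(N\eta)$, their discrepancies tend to zero.

For each counterexample, let $u(t)$ and $F(t)$ interpolate linearly the values $(x_j-x_0)/(N\eta)$ and $(\ell(x_j)-\ell(x_0))/(N\eta)$ at $t=j/N$. Put $v(t)=\nabla\ell(x_{\lfloor Nt\rfloor})$ and $\lambda_a(t)=\mathbf 1\{x_{\lfloor Nt\rfloor}\in X_a\}$. Along a subsequence, $\pi$ converges, $u$ and $F$ converge uniformly to Lipschitz functions, and $v$ and the $\lambda_a$ converge weakly in $L^2[0,1]$. We use the same letters for the limits. Weak limits preserve closed convex constraints, so almost everywhere

$$u'=-P_\pi v,\quad\|u'\|\le G,\quad\|v\|\ge\gamma,\quad\sum_a\lambda_a=1,\quad\Big\|v-\sum_a\lambda_ag_a\Big\|\le\theta.$$

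Every point in the support of $\lambda_a(t)\,dt$ is a limit of times $j/N$ with $x_j\in X_a$. By (6), $F-g_a^Tu$ is $\kappa\theta G$-Lipschitz on this support. Hence $|F'-g_a^Tu'|\le\kappa\theta G$ almost everywhere on it. Multiplying by $\lambda_a\ge0$ and summing,

$$F'\le v^Tu'+(\kappa+1)\theta G\le-\gamma^2\pi_{\min}+(\kappa+1)\theta G.$$

But the counterexamples give $F(1)\ge\varepsilon-\gamma^2\pi_{\min}$, a contradiction. ∎

The discrepancy is large when the gradients are correlated with the blocks about to be updated. We show that, over $N$ steps, a tame loss has only polynomially many essentially different ways of responding to the schedule. This is too few to correlate with a typical rearrangement of a word.

We first record the effect of the noise. Let $\sigma>0$, $u_0=0$ and $u_{j+1}=u_j-a_jP_{\omega_j}(v_j+\sigma\xi_j)$, where the $a_j\ge a>0$ are deterministic and $\xi_j$ is independent of $v_j$ and the past. Let $E_A$ be the coordinate subspace of the blocks in $A=\{\omega_0,\dots,\omega_{j-1}\}$. Conditioning successively at the last update of each block shows that

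$$u_j\text{ has a density on }E_A\text{ bounded by }(2\sigma a)^{-\dim E_A}.\tag{7}$$

In particular, once every block has been updated in (3), almost surely $w_i\in\Omega$ and the oracle returns the gradient.

**Lemma 3.3 (Small discrepancy).** *Let $\ell$ be tame, let $\sigma,\rho>0$, and let the schedule be fair and exchangeable. Let $\pi(i)$ be the vector of block frequencies in $S_i^N$, and let $\mathcal D_i$ be the discrepancy of $w_i,\dots,w_{i+N}$ with respect to $\eta_i$ and $\pi(i)$. There are numbers $\delta_N\to0$ such that, almost surely, for all $N$ and $T$,*

$$\limsup_n\big\langle\mathcal D_i\mathbf 1\{\|w_i\|\le\rho\}\big\rangle_{n,T}\le\delta_N.$$

*Proof.* Constants $C$ do not depend on $N$. Let $\Gamma(\mathcal B;w)=\nabla\ell(\mathcal B;w)$ if $w\in\Omega$ and $\|w\|\le\rho+1$, and let $\Gamma=0$ otherwise. The fields

$$f(\mathcal B;u)=\Gamma(\mathcal B;w+\eta u),\qquad w\in\mathbb R^d,\ \eta>0,$$

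form a uniformly bounded definable family $\mathcal F$. Write $\bar f$ for the average of $f$ over the batches. Given $f\in\mathcal F$, a word $\omega$ of length $N$ with frequency vector $\pi$, and $a\in[1/2,1]^N$, consider the chain

$$u_0=0,\qquad u_{j+1}=u_j-a_jP_{\omega_j}\big(f(\mathcal B_j;u_j)+\sigma\xi_j\big).$$

Let $z(f,\omega,a)$ be the expectation of

$$\mathcal Z=\frac1N\max_{j\le N}\Big\|u_j+P_\pi\sum_{l<j}\bar f(u_l)\Big\|\le C.$$

*Step 1: continuity.* All chains stay in a ball of radius $CN$. Let $\mu$ be the sum, over all sets $A$ of blocks, of Lebesgue measure on the part of $E_A$ in this ball (a unit mass at $0$ for $A=\emptyset$). Its mass is at most $CN^d$. For $f,f'\in\mathcal F$ put $\Delta(u)=\max_{\mathcal B}\|f(\mathcal B;u)-f'(\mathcal B;u)\|$. We claim that

$$|z(f,\omega,a)-z(f',\omega,\mathbf 1)|\le CN\Big(\int\Delta\,d\mu+\max_j|a_j-1|\Big).\tag{8}$$

Run the two chains $u,u'$ with the same batches. While $u_j=u_j'$, the next states are uniform on two cubes in the same affine subspace. The total variation distance between these laws is at most $C(\Delta(u_j')+|a_j-1|)$. Couple them maximally. The probability that the chains ever separate is then at most $C\sum_j(\mathbb E\Delta(u_j')+|a_j-1|)$. If they never separate, the two values of $\mathcal Z$ differ by at most $N^{-1}\sum_j\Delta(u_j')$. By (7), $\mathbb E\Delta(u_j')\le C\int\Delta\,d\mu$, and (8) follows.

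*Step 2: one field.* Fix $f$ and a frequency vector $\pi$, and take $a=\mathbf 1$. Suppose first that the letters $\omega_j$ are drawn independently with law $\pi$, and define $\mathcal Z$ with this $\pi$. Then $u_j+P_\pi\sum_{l<j}\bar f(u_l)$ is a martingale with bounded increments. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal Z>N^{-1/4})\le Ce^{-\sqrt N/C}$.

The word has frequency vector exactly $\pi$ with probability at least $(N+1)^{-m}$, since this is the most likely frequency vector. Conditionally on this event, it is uniform on a class of rearrangements. Thus, for $\omega$ uniform on any such class,

$$\mathbb P(\mathcal Z>N^{-1/4})\le C(N+1)^me^{-\sqrt N/C}.\tag{9}$$

*Step 3: all fields.* By Theorem 2.1(c), $\mathcal F$ has an $N^{-2}$-net $\mathcal F_N$ for the distance $\int\Delta\,d\mu$, with at most $CN^C$ elements. By (8),

$$z^*(\omega):=\sup_{f\in\mathcal F}z(f,\omega,\mathbf 1)\le\frac CN+N^{-1/4}+C\sum_{f\in\mathcal F_N}\mathbb P_f(\mathcal Z>N^{-1/4}\mid\omega).$$

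By (9), the average $\bar z(\omega)$ of $z^*$ over the rearrangements of $\omega$ is at most some $\delta_N\to0$, uniformly in $\omega$. Exchangeability makes $z^*(S_i^N)-\bar z(S_i^N)$ negligible. Hence $\limsup_n\langle z^*(S_i^N)\rangle_{n,T}\le\delta_N$.

*Step 4: the iterates.* Let $\mathcal A_i$ be the history before step $i$, and put $Y_i=\mathcal D_i\mathbf 1\{\|w_i\|\le\rho\}$. For large $i$, on $\{\|w_i\|\le\rho\}$, the process $(w_{i+j}-w_i)/\eta_i$ is almost surely one of the above chains, with $\omega=S_i^N$ and $a_j=\eta_{i+j}/\eta_i\to1$. So (8) gives

$$\mathbb E[Y_i\mid\mathcal A_i]\le z^*(S_i^N)+o(1).$$

On each residue class modulo $N$, the variables $Y_i-\mathbb E[Y_i\mid\mathcal A_i]$ are bounded martingale differences. They are therefore almost surely negligible. ∎

**Theorem 3.4 (Convergence).** *If the schedule is fair and exchangeable and $\sigma>0$, then (3) converges on every tame loss.*

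*Proof.* Fix an integer $\rho$ and work on $\{\sup_i\|w_i\|\le\rho\}$. Let $w_{n_k}\to\bar w$, with $\bar w$ not critical, and take $U,\gamma$ as in (1). For every small $T$ and every $N$, the iterates with $n_k\le i\le n_k(T)+N$ lie in $U$ when $k$ is large.

Let $L,c,\phi_i$ be as in Definition 2.2. Each occurrence of a block belongs to at most $L$ windows of length $L$, so

$$\pi_{\min}(i)\ge\frac1{NL}\sum_{j=0}^{N-L}\phi_{i+j}.$$

For $N\ge2L$, this gives $\liminf_n\langle\pi_{\min}\rangle_{n,T}\ge c/(2L)$.

Apply (5) to $w_i,\dots,w_{i+N}$, sum over $n_k\le i<n_k(T)$, and divide by $N$. The left side telescopes to $\ell(w_{n_k(T)})-\ell(\bar w)+o(1)$. By Lemma 3.3,

$$\limsup_k\ell(w_{n_k(T)})-\ell(\bar w)\le T\Big(\varepsilon-\frac{c\gamma^2}{2L}+C_\varepsilon\delta_N\Big).$$

Choose $\varepsilon$ small and then $N$ large. This proves (4), and Lemma 3.1 applies. ∎

### 3.2. Non-Exchangeable Schedules

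A *gauge* is a nonnegative maximum of finitely many linear functions. A *test loss* has the form

$$\ell(w)=\Phi(w)+\tfrac12\|w\|^2,\qquad\Phi\text{ a gauge},$$

with all batch losses equal to $\ell$. It is strongly convex, and its only critical point is $0$.

We will build a test loss whose iterates remember the recent schedule and turn this memory into a drift. For a word $\omega$ of length $L\ge1$ and a block $b$, put

$$\chi_i=\mathbf 1\{(s_{i-L},\dots,s_{i-1})=\omega\},\qquad J_i=\chi_i\big(\mathbf 1\{s_i=b\}-\mathbf 1\{s_{i+1}=b\}\big).$$

The drift will be the average of $J_i$. The following lemma adapts Kallenberg's characterization of exchangeability [18].

**Lemma 3.5.** *If $(J_i)$ is negligible for all $\omega$ and $b$, the schedule is exchangeable.*

*Proof.* Fix $T$, and pass to any subsequence of $n$ along which the averages $\langle\mathbf 1\{S_i^L=\omega\}\rangle_{n,T}$ converge for all words. The limits define a stationary process $(\zeta_t)_{t\in\mathbb Z}$. The hypothesis says that

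$$\pi_t(b):=\mathbb P(\zeta_t=b\mid\zeta_u,\ u<t)=\mathbb P(\zeta_{t+1}=b\mid\zeta_u,\ u<t).$$

So $\pi_t(b)$ is a bounded stationary martingale, and

$$\mathbb E(\pi_{t+1}(b)-\pi_t(b))^2=\mathbb E\pi_{t+1}(b)^2-\mathbb E\pi_t(b)^2=0.$$

Thus $\pi_t=\pi_0$ for all $t$. By successive conditioning, a word $\omega$ has probability $\mathbb E\prod_l\pi_0(\omega_l)$, which is invariant under rearrangement. Every subsequence has a further subsequence of this kind, and the claim follows. ∎

The next lemma disposes of the initial conditions.

**Lemma 3.6 (Trapping).** *Let $c>0$ and $\alpha\in\mathbb R$. If $x_{i+1}\le\max\{x_i-c\eta_i,\ \alpha\eta_i\}$ for all large $i$, then $\limsup_ix_i/\eta_i\le\alpha$. The same holds with $x_{i+2}$ in place of $x_{i+1}$.*

*Proof.* Let $\alpha'>\alpha$. For large $i$, the inequality $x_i\le\alpha'\eta_i$ implies $x_{i+1}\le\alpha'\eta_{i+1}$. If instead $x_i>\alpha'\eta_i$ for all large $i$, then eventually $x_{i+1}\le x_i-c\eta_i$, and $x_i\to-\infty$, which is absurd. For the last statement, treat even and odd indices separately. ∎

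A *cascade* consists of real variables $x^1,\dots,x^\nu$, called *registers*, gauges $\Phi_j(x^1,\dots,x^j)$, and *gains* $a_{j,b}\in[1/2,1]$. Gains equal $1$ unless specified. Given an integer $M$, a *run* is a sequence $(x_i)$ such that, for all large $i$ and all $j$, $\Phi_j$ is differentiable at $x_i$ and

$$\big|x^j_{i+1}-x^j_i+\eta_ia_{j,s_i}\partial_j\Phi_j(x_i)\big|\le\eta_i/M^2.\tag{10}$$

**Lemma 3.7 (Word detector).** *For every word $\omega$ there is $C_\omega$ such that, for every large $M$, some cascade has a last register $y$, of gain $1$, satisfying in every run*

$$\limsup_i|y_{i+1}/\eta_{i+1}-\chi_i|\le C_\omega/\sqrt M.$$

*Proof.* We write $\hat x_i=x_i/\eta_i$. All estimates hold for large $i$, with implied constants depending only on $\omega$.

*Step 1: an oscillator.* The first register $p$ has gauge $|p|$. Then $p_i\ne0$ and

$$|p_{i+1}|\le\max\{|p_i|-\eta_i/2,\ (1+M^{-2})\eta_i\}.$$

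Lemma 3.6 gives $|\hat p_i|\le1+O(M^{-2})$. Consequently

$$|\hat p_{i+1}-\hat p_i|=1+O(M^{-2}),\qquad|\hat p_i|+|\hat p_{i+1}|=1+O(M^{-2}).\tag{11}$$

*Step 2: measuring the learning rate.* The second register $h$ has gauge

$$\frac1M\Big[\frac h2+\sum_{k=1}^{2M}\Big(\frac{|p|}k-\frac hM\Big)_+\Big].$$

This is nonnegative, because the sum is at least $2|h|$ when $h<0$. Put $\varrho_i=\min\{2,|p_i|/h_i\}$ if $h_i>0$, and $\varrho_i=2$ otherwise. Counting the positive terms of the sum gives

$$h_{i+1}=h_i+\frac{\eta_i}M\Big(\varrho_i-\frac12+O(1/M)\Big).$$

In particular, $|h_{i+1}-h_i|\le2\eta_i/M$. Let $A$ be a large absolute constant and $M\ge A^2$.

- If $\hat h_i\ge1+A/M$, then (11) gives $\varrho_i+\varrho_{i+1}\le1-A/M+O(1/M)$. Hence $h_{i+2}\le h_i-\eta_i/M^2$.
- If $\hat h_i\le1-A/M$, then (11) and the subadditivity of $\min\{2,\cdot\}$ give $\varrho_i+\varrho_{i+1}\ge1+A/M-O(1/M)$. Hence $h_{i+2}\ge h_i+\eta_i/M^2$.

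The implied constants in these two cases do not depend on $A$. Lemma 3.6, applied to $h$ and $-h$, yields

$$\hat h_i=1+O(1/M).\tag{12}$$

*Step 3: trackers.* Put

$$\Psi(t,h)=\max\{\lambda t-\lambda^2h/2:\ \lambda\in M^{-1}\mathbb Z,\ |\lambda|\le6\}.$$

For $h>0$, every maximizer is within $1/M$ of $\operatorname{clip}(t/h)$, the projection of $t/h$ onto $[-6,6]$.

Let $R$ be a function of the existing registers. A new register $z$ *tracks* $R$ if its gauge is $\Psi(R-z,h)$ when $R$ is linear, or $\Psi(R-z,h)+6R$ when $R$ is a gauge. The latter function is a gauge because $6+\lambda\ge0$. In both cases, writing $a_b$ for the gains of $z$,

$$z_{i+1}=z_i+\eta_ia_{s_i}\operatorname{clip}\big((R_i-z_i)/h_i\big)+O(\eta_i/M).$$

Suppose that $|\hat R_i|\le2$ eventually. If $z_i\ge3\eta_i$, then $z_{i+1}\le z_i-\eta_i/4$. In all cases, (12) gives $z_{i+1}\le\max\{z_i,R_i\}+O(\eta_i/M)$. By Lemma 3.6 and symmetry, $|\hat z_i|\le3+O(1/M)$. The clipping is therefore eventually inactive, and

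$$\hat z_{i+1}=\hat z_i+a_{s_i}(\hat R_i-\hat z_i)+O(1/M).\tag{13}$$

*Step 4: reading the schedule.* Let $\theta=M^{-1/2}$. Add a register $q$ that tracks $p$, so that $\hat q_{i+1}=\hat p_i+O(1/M)$. For each block $b$, add a register $z^b$ that tracks $p$ with gain $1-\theta$ in block $b$ and gain $1$ in the other blocks. By (13),

$$\hat z^b_{i+1}-\hat q_{i+1}=\theta\,\mathbf 1\{s_i=b\}(\hat z^b_i-\hat p_i)+O(1/M).$$

The right side is $O(\theta)$, so $\hat z^b_i=\hat p_{i-1}+O(\theta)$. Substituting this and using (11),

$$|\hat z^b_{i+1}-\hat q_{i+1}|/\theta=\mathbf 1\{s_i=b\}+O(\theta).\tag{14}$$

*Step 5: matching the word.* Put $y^0=h$. For $l=1,\dots,L$, add a register $y^l$ that tracks the gauge

$$\big(y^{l-1}+|z^{\omega_l}-q|/\theta-h\big)_+.$$

For $\alpha,\beta\in\{0,1\}$ we have $(\alpha+\beta-1)_+=\alpha\beta$. Induction on $l$, using (12)–(14), shows that each target satisfies $|\hat R_i|\le2$ and that

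$$\hat y^l_{i+1}=\mathbf 1\{(s_{i-l},\dots,s_{i-1})=(\omega_1,\dots,\omega_l)\}+O(\theta).$$

Take $y=y^L$. ∎

**Theorem 3.8 (Failure).** *Suppose that the schedule is not exchangeable, and let $D\ge0$. There is a test loss $\ell$ with the following property. If, for all large $i$, $\ell$ is differentiable at $w_i$ and*

$$\|w_{i+1}-w_i+\eta_iP_{s_i}\nabla\ell(w_i)\|_\infty\le D\eta_i,\tag{15}$$

*then $\limsup_i\|w_i\|\ge1$.*

*Proof.* By Lemma 3.5, there are $\omega,b,T$ and $\beta>0$ with $\limsup_n|\langle J\rangle_{n,T}|\ge\beta$. Take the cascade of Lemma 3.7, with $2C_\omega/\sqrt M<\beta/2$. For each register $j$ and block $e$, introduce a parameter $w^{j,e}$ in block $e$. For small $\varepsilon>0$ put

$$\varepsilon_j=\varepsilon^{\nu+1-j},\qquad x^j=\varepsilon_j\sum_e\sqrt{a_{j,e}}\;w^{j,e},\qquad\Phi(w)=\sum_j\varepsilon_j^{-2}\,\Phi_j(x).\tag{16}$$

Suppose that (15) holds and $\|w_i\|\le1$ for all large $i$. A sum of convex functions is differentiable only where every term is, and $w\mapsto x$ is onto. So each $\Phi_j$ is differentiable at $x_i$. The chain rule gives

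$$x^j_{i+1}-x^j_i=-\eta_ia_{j,s_i}\Big(\partial_j\Phi_j(x_i)+\sum_{k>j}\varepsilon^{2(k-j)}\partial_j\Phi_k(x_i)\Big)+\text{error},$$

where the error is at most $(1+mD)\varepsilon\eta_i$ in absolute value. The $\Phi_k$ are globally Lipschitz and do not depend on $\varepsilon$. Hence, for small $\varepsilon$, (10) holds and $(x_i)$ is a run.

Consider $v=\varepsilon w^{\nu,b}$, the contribution of block $b$ to $y=x^\nu$. Coordinates of inactive blocks move by at most $D\eta_i$, so

$$\big|v_{i+1}-v_i-\mathbf 1\{s_i=b\}(y_{i+1}-y_i)\big|\le mD\varepsilon\eta_i.$$

By Lemma 3.7, eventually $|y_{i+1}-y_i-\eta_i(\chi_i-\chi_{i-1})|\le\beta\eta_i/2$. A shift of the index shows that $\mathbf 1\{s_i=b\}(\chi_i-\chi_{i-1})-J_i$ is negligible. Therefore

$$\limsup_n|v_{n(T)}-v_n|\ge T(\beta/2-mD\varepsilon).$$

The left side is at most $2\varepsilon$, which is impossible for small $\varepsilon$. The conditions imposed on $\varepsilon$ do not depend on the sequence $(w_i)$. ∎

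**Remark 3.1.** For $m=2$, the loss built in (16) comes from a ReLU network. A linear trunk with constant input produces the shared parts of the $x^j$. A head adds its trainable biases and applies fixed ReLU layers that compute $\Phi$. We use the absolute error with label $0$, plus weight decay. All samples may be identical, so batch sizes and reshuffling play no role.

### 3.3. Characterization of the Convergent Schedules

**Theorem 3.9 (Main theorem).** *Assume (2), and let the schedule be fair and $\sigma>0$. The following are equivalent, with losses ranging over all block dimensions:*

*i) the schedule is exchangeable;*

*ii) iteration (3) converges on every tame loss;*

*iii) iteration (3) converges on every test loss.*

*If they fail, there is a test loss on which, from every starting point, the iterates are almost surely bounded and have a noncritical cluster point with $\ell\ge\min\ell+1/2$. For $\sigma=0$, the same failure occurs from almost every starting point.*

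*Proof.* Theorem 3.4 gives i) ⇒ ii), and ii) ⇒ iii) is immediate. If i) fails, take the loss of Theorem 3.8 with $D=\sigma$.

For $\sigma>0$, (7) shows that almost surely the iterates are eventually differentiability points at which the oracle returns the gradient. For $\sigma=0$, this holds from almost every starting point. Indeed, each update agrees almost everywhere with a piecewise affine map with invertible linear part $I-\eta_iP_{s_i}$, so preimages of null sets are null.

The iterates are bounded, because an update of block $b$ gives $\|P_bw_{i+1}\|\le(1-\eta_i)\|P_bw_i\|+C\eta_i$. By Theorem 3.8 they have a cluster point of norm at least $1$. ∎

**Proposition 3.10 (Examples).** *The following schedules are not exchangeable:*

*(a) those in which, for some $L$, every block occurs in every $L$ consecutive steps, including SAT-SG, ATE-SG and random permutations;*

*(b) fair schedules that keep each selected block for at least two steps;*

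*(c) almost every path of a stationary ergodic process that is not i.i.d.*

*If $\eta_i=\eta_0/(i+1)$, the digits of any number normal in base $m$, such as Champernowne's number, form a fair exchangeable schedule.*

*Proof.* (a) Every word of length $mL$ has a rearrangement containing $L$ consecutive equal letters, and this rearrangement never occurs. Exchangeability would make the indicators of all these words negligible, although they sum to $1$.

(b) We may assume $L>m$ in Definition 2.2. A word of length $L$ containing every block then has a rearrangement containing $aba$ with $a\ne b$, which never occurs. Exchangeability would make $(\phi_i)$ negligible.

(c) For a negligible sequence, $\sum_{i\le n}\eta_ia_i/\sum_{i\le n}\eta_i\to0$. For the indicator of a word, this ratio tends to the probability of the word, by the ergodic theorem and summation by parts. Exchangeability of a typical path thus makes the law exchangeable. By de Finetti's theorem and ergodicity, the process is i.i.d.

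In a normal sequence, every word of length $L$ has frequency $m^{-L}$. For harmonic learning rates, summation by parts shows that its averages in Notation 2.1 also tend to $m^{-L}$. ∎

**Remark 3.2.** For Markov schedules, the framework of Perkins and Leslie [19] leads to the inclusion $\dot w\in\{-\Lambda v\}$, where $v\in\partial\ell(w)$ and $\Lambda$ is diagonal with entries in $[\varepsilon,1]$. A convex loss decreases along its solutions, which appears to conflict with case (c). Their argument treats this set as convex, but it need not be. If $\partial\ell(w)$ is the segment from $(-1,-1)$ to $(1,1)$, the set contains $(1,\varepsilon)$ and $(-\varepsilon,-1)$ but not their midpoint. After convexification, descent is lost.

### 3.4. Smoothed Training through the Epochs

By Proposition 3.10(b), no fair choice of epoch-wise phases restores the guarantee. We can instead keep the schedule and use classical randomized smoothing (see [20]):

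$$w_{i+1}=w_i-\eta_iP_{s_i}\,g(\mathcal B_i;w_i+r_i\xi_i).\tag{17}$$

All blocks are displaced for the evaluation, but only the gradient of the active block is needed.

The batches may be independent, as before, or *reshuffled*, as in the implementation of [1]. In the latter case, time is divided into epochs of fixed length on which $s_i$ is constant. The batches of an epoch are drawn at its start, and their losses average to $\ell$.

**Theorem 3.11 (Smoothed ATE-SG).** *Let the schedule be fair. If $r_i\downarrow0$, $r_{i+1}/r_i\to1$ and $r_i/\eta_i\to\infty$, then (17) converges on every tame loss. If instead $0<r_i=O(\eta_i)$ and the schedule is not exchangeable, it fails on some test loss, almost surely from every starting point.*

*Proof.* Put $\ell_r(\mathcal B;w)=\mathbb E\,\ell(\mathcal B;w+r\xi)$, whose gradient is $\mathbb E\,g(\mathcal B;w+r\xi)$. On bounded sets and for $0<r'\le r\le r_0$, we have

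$$|\ell_r-\ell_{r'}|\le C(r-r'),\qquad\|\nabla\ell_r(\mathcal B;w)-\nabla\ell_{r'}(\mathcal B;w')\|\le C\,\frac{\|w-w'\|+r-r'}r.$$

The second bound follows by comparing uniform laws on cubes.

Work on $\{\sup_i\|w_i\|\le\rho\}$. The vectors $v_i(\mathcal B)=\nabla\ell_{r_i}(\mathcal B;w_i)$ and their average $v_i$ change by $o(1)$ per step. Moreover,

$$\ell_{r_{i+1}}(w_{i+1})\le\ell_{r_i}(w_i)-\eta_i\big(\|P_{s_i}v_i\|^2+e_i+e_i'\big)+C\eta_i^2/r_i+C(r_i-r_{i+1}),\tag{18}$$

where

$$e_i=v_i^TP_{s_i}\big(g(\mathcal B_i;w_i+r_i\xi_i)-v_i(\mathcal B_i)\big),\qquad e_i'=v_i^TP_{s_i}\big(v_i(\mathcal B_i)-v_i\big).$$

After multiplication by $\mathbf 1\{\|w_i\|\le\rho\}$, the $e_i$ are bounded martingale differences. So are the $e_i'$ for independent batches. For reshuffled batches, the $e_i'$ sum to $o(1)$ over each epoch. Both sequences are thus almost surely negligible.

Let $w_{n_k}\to\bar w$ with $\bar w$ not critical, and let $T$ be small. By (1), $\|v_i\|\ge\gamma$ for $n_k\le i<n_k(T)$ and large $k$. For such $i$,

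$$\sum_{j<L}\|P_{s_{i+j}}v_{i+j}\|^2\ge\gamma^2\phi_i-o(1).$$

Summing (18) gives $\limsup_k\ell(w_{n_k(T)})\le\ell(\bar w)-Tc\gamma^2/L$, and Lemma 3.1 applies.

If $r_i=O(\eta_i)$, then for any test loss the points $w_i+r_i\xi_i$ are almost surely differentiability points and satisfy (15) with $D=2\sup_ir_i/\eta_i$. The iterates are bounded as before, and Theorem 3.8 gives the second statement. ∎

## 4. A Two-Task Example

For long phases, the mechanism is visible in four dimensions. Let $(x_1,x_2)$ be the shared parameters and $(y_1,y_2)$ the biases of the first head. The second head reads $x_2$ directly. Put

$$p=\frac{4x_1+y_1}{10},\qquad h=x_2+y_2,\qquad\ell_1=100|p|+\max\{h,\ 4|p|-3h\},\qquad\ell_2=\frac{|x_2|}4.$$

The aggregate loss $\ell=\ell_1+\ell_2$ is convex and Lipschitz, with minimum $0$. We take every batch loss equal to $\ell$. Under (2), SG converges to a minimizer.

**Proposition 4.1.** *Run (3) on $\ell$ with $\sigma=0$, alternating shared and task-specific phases of at least $17$ steps each. Their lengths may be chosen adaptively. Suppose that the starting times $b_k$ of the task-specific phases satisfy $\sum_k\eta_{b_k}=\infty$, as they do when the lengths are bounded. Then $\ell_2(w_i)\to+\infty$ from almost every starting point.*

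Both experiments in [1] have more than $17$ mini-batches per epoch.

*Proof.* The updates are piecewise translations. So, from almost every starting point, no sequence of block choices reaches a kink. Each step subtracts a positive multiple of $\eta_i\operatorname{sign}p_i$ from $p$. In units of $\eta_i$, the changes are as follows.

| Phase | Size of the step in $p$ | Change of $h$ if $h>\lvert p\rvert$ | Change of $h$ if $h<\lvert p\rvert$ |
|---|---|---|---|
| Shared | $16$ or $16.64$ | $-1\pm\frac14$ | $3\pm\frac14$ |
| Task-specific | $1$ or $1.04$ | $-1$ | $3$ |

By Lemma 3.6, eventually $|\hat p_i|<16.7$ and $-2<\hat h_i<20$.

Consider the last $17$ steps of a task-specific phase. By induction, after $j$ of them,

$$|\hat p|\le\max\{17-j,\ 1.04\}+o(1),\qquad\hat h\le\max\{21-j,\ 4.04\}+o(1).$$

So all late task-specific phases end with $\hat h<4.1$.

Now consider two consecutive shared steps. If $\hat h_i<7.9$, at least one of them increases $h$. Indeed, if the first does not, then $|\hat p_i|<7.9$, and so $|\hat p_{i+1}|>8>\hat h_{i+1}$. It follows that, in every case,

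$$\hat h_{i+2}\ge\min\{\hat h_i+1.5,\ 5.4\}-o(1).$$

Applying this to their last ten steps, all late shared phases end with $\hat h>5.3$.

The parameter $x_2$ changes only in shared phases, where its increments equal those of $h$. Let $a_k$ be the start of the shared phase ending at $b_k$. For large $k$, this phase increases $x_2$ by at least $5.3\eta_{b_k}-4.1\eta_{a_k}$. Since $\eta_{a_{k+1}}\le\eta_{b_k}$, the total increase up to time $b_K$ is at least $1.2\sum_{k\le K}\eta_{b_k}-C$. Within a phase $x_2$ varies by $o(1)$, because $h_i\to0$. Hence $x_2\to+\infty$. ∎

The oscillation across the kink $p=0$ is larger in the shared phase, so the trunk raises $h$. The head then lowers $h$ using its own parameter. Each cycle leaves the first task almost unchanged and makes the second one worse.

## 5. Conclusion

On nonsmooth losses, the order of the block updates matters even as the learning rate vanishes. Among fair schedules, exchangeability is exactly the condition under which noisy alternate training retains the convergence guarantee of SG. Alternation through the epochs violates it, and recovers the guarantee after smoothing at a scale larger than the learning rate.

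The results are asymptotic and, like those of [2], concern bounded runs. Theorem 3.4 needs $\sigma>0$, however small, and we do not know whether this can be dropped for ReLU networks. The counterexamples are worst-case constructions with some fixed weights, so they do not measure the drift in a typical network. Learning rates whose ratio between blocks tends to zero are not covered.
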